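# Subadditive Inequalities and the 0-1 Facets for the Steiner Problem in a Directed Graph

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *Myung gave sufficient conditions under which a maximal adjacency matrix yields a 0-1 facet of the directed Steiner polytope. We extend his inequality, in closed form, to any weighted set covering instance whose columns can be entered directly from the zero-cost neighborhood of the root, and we prove necessary and sufficient facet conditions for the extension. We then characterize the facets with 0-1 coefficients. In an arbitrary directed graph the characterization involves a rank condition. When the root has an arc to every node, connectivity replaces that condition. In a complete directed graph we obtain an explicit classification. It shows that, for a fixed number of demand nodes (at least three) and many Steiner nodes, almost all 0-1 facets lie outside Myung's class.*

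Key words: directed Steiner problem, set covering, subadditive functions, facets.

## 1. Introduction

An instance of the Steiner Problem in a Directed Graph (SPDG) consists of a directed graph $G=(V,E)$ with nonnegative arc costs. Its nodes are divided into a root $r$, a set $I$ of demand nodes and a set $J$ of Steiner nodes. One seeks a cheapest set of arcs through which $r$ reaches all of $I$. We study the convex hull $F$ of the incidence vectors of such arc sets.

Myung [12] considered the inequalities

$$\sum_{e\in E\setminus E'}x_e\ge k,\qquad E'\subseteq E. \tag{1}$$

He associated a 0-1 matrix $S$ with $E'$ and took for $k$ its covering number $\beta(S)$. His main result [12, Theorem 9] says that (1) defines a facet if $S$ is a $\beta$-maximal adjacency matrix, $E'$ is as large as $S$ permits, and two path conditions hold. His necessary conditions [12, Theorem 12] are weaker, so the facets of the form (1) were not determined.

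Chopra and Rao [6,7] gave several classes of facets for undirected and bidirected graphs. Fischetti [9] obtained facets with large coefficients through lifting and composition theorems. Ball, Liu and Pulleyblank [4] studied two demand nodes, and Goemans [10] studied series-parallel graphs. For general set covering polytopes, see Balas and Ng [3], Sassano [15] and Cornuéjols and Sassano [8]. Their conditions refer to the constraint matrix, which for the SPDG has a row for every cut. For the plant location polytope, the 0-1 facets were characterized by Cho, Padberg and Rao [5]. We know of no corresponding characterization for the SPDG.

Section 2 contains notation and two lemmas. In Section 3 we attach a set $L_v\subseteq K$ to every node and introduce the inequality $\sum f(L_v\setminus L_u)x_{uv}\ge f(K)$, where $f$ is monotone and subadditive.

Section 4 contains the main result, Theorem 2. It determines exactly when this inequality defines a facet, provided that the sets $L_v$ reflect reachability and that $f$ is the weighted covering function of a set of directly accessible nodes. Myung's theorem is the sufficiency part for unit weights and a $\beta$-maximal matrix. Theorem 3 removes the rank condition of Theorem 2 for a class of integer weights.

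Section 5 settles (1) for $k>0$. Theorem 4 treats arbitrary graphs, Theorem 5 treats graphs in which $r$ has an arc to every node, and Theorem 6 treats complete graphs. For fixed $p\ge3$ and $q\to\infty$, the complete graph with $p$ demand nodes and $q$ Steiner nodes has $(1+o(1))(2^p-1)^q$ such facets. An exponentially small fraction of them satisfy the hypotheses of [12, Theorem 9].

The use of subadditive and complementary functions goes back to Gomory and Johnson [11] and, for covering problems, to Aráoz [2]. Theorem 3 is modeled on the two-slope theorem of [11] and on Nguyen's theorem [13] that rank functions of connected matroids are extreme. Theorem 6 is a counterpart of the result of [5]. Our examples only illustrate the characterizations, and individual examples may coincide with facets in [4,7,9].

## 2. Notation and Problem Formulation

Graphs have no loops or parallel arcs. Paths are directed and simple, and may consist of one node. For a vector $\alpha$ and a set $H$ of indices, $\alpha(H)=\sum_{e\in H}\alpha_e$.

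An arc set is *feasible* if it contains a path from $r$ to every demand node. Equivalently, it meets every directed Steiner cut [1]. A *rooted tree* is an arborescence in $G$ with root $r$, and it is a *Steiner arborescence* if it contains $I$. As in [12], we assume throughout that $r$ reaches every node and that every directed Steiner cut has at least two arcs. Then $F$ and its dominant $F^+=F+\mathbb R^E_+$ are full dimensional. We call $G$ *root-complete* if $(r,v)\in E$ for all $v\ne r$. Complete graphs and transitively closed graphs are root-complete.

For a 0-1 matrix $S$ with no zero row or column, $\beta(S)$ is the least number of columns covering all rows. Following [12], $S$ is *$\beta$-maximal* if its bipartite incidence graph is connected, every row has a zero, and turning any zero into a one lowers $\beta(S)$.

Let $\alpha x\ge\alpha_0$ be valid for $F$, with $\alpha\ge0$ and $\alpha_0>0$. A feasible set $H$ is *tight* if $\alpha(H)=\alpha_0$. Every tight set contains a tight Steiner arborescence with the same arcs of positive coefficient. Put

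$$\Gamma=\{\gamma\in\mathbb R^E:\ \gamma_e=0\text{ if }\alpha_e=0,\ \ \gamma(H)=0\text{ for all tight }H\}.$$

An arc $e$ is *forced* if $\alpha_e=0$ and $e$ lies in every tight set.

**Lemma 1** *If a tight set exists and there are $z$ forced arcs, then $\alpha x\ge\alpha_0$ defines faces of $F^+$ and $F$ of dimensions $|E|-1-\dim\Gamma$ and $|E|-1-\dim\Gamma-z$, respectively. In all cases, it defines a facet of $F^+$ if and only if $\Gamma=\{0\}$, and then every arc lies in a tight set. It defines a facet of $F$ if and only if, in addition, no arc is forced.*

**Proof.** The two faces have the same projection onto the coordinates in $E_+=\{e:\alpha_e>0\}$. The affine hull of this projection misses the origin, so its dimension is $|E_+|-1-\dim\Gamma$. For $e\notin E_+$, the unit vector of $e$ is a direction of the face of $F^+$. It is also a direction of the face of $F$, unless $e$ is forced, in which case $x_e=1$ on that face. This proves the formulas.

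If an arc of $E_+$ lies in no tight set, its unit vector belongs to $\Gamma$. In particular $\Gamma\neq\{0\}$ when there is no tight set. Finally, an arc outside $E_+$ can be added to any tight set. $\square$

**Lemma 2** *If $G$ is root-complete and $\alpha x\ge\alpha_0$ defines a facet of $F^+$, then no arc is forced.*

**Proof.** By Lemma 1, every arc lies in a tight set. Let $e=(u,v)$ with $\alpha_e=0$. An arc entering $r$ is never forced, so let $v\ne r$.

*Case 1.* $u\ne r$. Delete $e$ from a tight set containing $(r,v)$.

*Case 2.* $u=r$ and $v\in I$. There is another arc $(w,v)$. It can be exchanged for $e$ in a tight set, so $\alpha_{wv}=0$. Take a tight set containing $(r,w)$, add $(w,v)$ and delete $e$.

*Case 3.* $u=r$ and $v\in J$. For every arc $(v,w)$ with $w\ne r$ we have $\alpha_{rw}\le\alpha_{vw}$, because $(r,w)$ can be exchanged for $e$ and $(v,w)$ in a tight set. In a tight Steiner arborescence containing $e$, delete $v$ and attach its children to $r$.

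In each case we obtain a tight set without $e$. $\square$

## 3. Valid Inequalities with General Coefficients

A *labeling* consists of a nonempty finite set $K$ and *labels* $L_v\subseteq K$, $v\in V$, with $L_r=\emptyset$ and $\bigcup_{i\in I}L_i=K$. For a node set or a tree $W$, let $L(W)$ be the union of the labels of its nodes. We say that $W$ *covers* $X$ if $X\subseteq L(W)$.

For $e=(u,v)$, put $D_e=L_v\setminus L_u$. The arc is *free* if $D_e=\emptyset$, and $E^L$ is the set of free arcs. Labels can only shrink along a path of free arcs, which we call a free path. The labeling is *faithful* if, whenever $W$ covers $K$, every demand node is reached by a free path from $W\cup\{r\}$.

The basic example comes from Myung's Procedure $S$. Let $E'\subseteq E$ be infeasible. Let $K$ be the set of demand nodes that $r$ does not reach in $(V,E')$, and let $L_v$ be the set of nodes of $K$ that $v$ reaches in $(V,E')$. We call this *the labeling of $E'$*. It satisfies $E'\subseteq E^L$ and is therefore faithful. It also satisfies

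$$i\in L_i\ \text{ for } i\in K,\qquad\qquad i\in L_v\ \Longrightarrow\ L_i\subseteq L_v. \tag{2}$$

The columns of Myung's matrix $S$ are the nonempty labels of the Steiner nodes.

Let $f:2^K\to\mathbb R_+$ be monotone, with $f(\emptyset)=0$ and $f(X\cup Y)\le f(X)+f(Y)$. For brevity we call such a function *subadditive*. Put $\alpha_e=f(D_e)$. A rooted tree $T$, in particular a path from $r$, is *extendable* if

$$\alpha(T)+f(K\setminus L(T))=f(K).$$

**Theorem 1** *For every labeling and every subadditive $f$, the inequality*

$$\sum_{(u,v)\in E}f(L_v\setminus L_u)\,x_{uv}\ \ge\ f(K) \tag{3}$$

*is valid for $F^+$. Tight Steiner arborescences are extendable, and so is every rooted tree contained in an extendable one.*

**Proof.** Put $\phi(T)=\alpha(T)+f(K\setminus L(T))$. Suppose that $T'$ arises from $T$ by adding a leaf arc $e$. Then $K\setminus L(T)\subseteq D_e\cup(K\setminus L(T'))$, so $\phi(T)\le\phi(T')$. Thus $\phi$ is monotone under inclusion of rooted trees. It equals $f(K)$ on the one-node tree, and it equals $\alpha(T)$ on a Steiner arborescence $T$. All assertions follow. $\square$

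## 4. Facets with General Coefficients

Fix a faithful labeling. A node $j$ with $L_j\neq\emptyset$ is an *entry node* if it has an entering arc $e_j$ whose tail is reached from $r$ by a free path. Let $N$ be any set of entry nodes that covers $K$, and give each $j\in N$ a weight $a_j>0$. The *covering function*

$$f(X)=\min\{a(C):\ C\subseteq N\text{ covers }X\} \tag{4}$$

is subadditive. Replacing each $a_j$ by $f(L_j)$ does not change $f$, so we assume that $a_j=f(L_j)$. Then $\alpha_{e_j}=a_j$, and $\alpha_e=0$ exactly when $e$ is free. An *optimal cover* is a set $C\subseteq N$ that covers $K$ and has weight $f(K)$.

**Theorem 2** *For a faithful labeling and the function (4), inequality (3) defines a facet of $F^+$ if and only if*

*(i) the incidence vectors of the optimal covers span $\mathbb R^N$; and*

*(ii) every arc that is not free is the last arc of an extendable path.*

*It defines a facet of $F$ if and only if, in addition, no arc is forced. This last condition can be omitted when $G$ is root-complete.*

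Condition (i) says that $\sum_{j\in N}a_jy_j\ge f(K)$ defines a facet of the dominant of the set covering polytope with columns $L_j$, $j\in N$.

**Proof.** By Lemmas 1 and 2, it suffices to show that $\Gamma=\{0\}$ if and only if (i) and (ii) hold.

**Claim 1** *Conditions (i) and (ii) imply $\Gamma=\{0\}$.*

Let $\gamma\in\Gamma$. Let $T$ be an extendable rooted tree, and let $C\subseteq N$ be a minimum weight cover of $K\setminus L(T)$. In the arc set

$$H=T\cup E^L\cup\{e_j:j\in C\},$$

the root reaches all nodes of $T$ and of $C$. These nodes cover $K$, so $H$ is feasible by faithfulness. Moreover $\alpha(H)\le\alpha(T)+a(C)=f(K)$. By Theorem 1, $H$ is tight and no $e_j$ with $j\in C$ lies in $T$. Hence

$$\gamma(T)+\sum_{j\in C}\gamma_{e_j}=0. \tag{5}$$

If $T$ is the one-node tree, $C$ can be any optimal cover. So (i) gives $\gamma_{e_j}=0$ for all $j\in N$. Now (5) shows that $\gamma(T)=0$ for every extendable $T$.

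Let $e$ be an arc that is not free, and let $P$ be an extendable path ending with $e$. The path $P-e$ is also extendable, so $\gamma_e=\gamma(P)-\gamma(P-e)=0$.

**Claim 2** *If $\Gamma=\{0\}$, then (ii) holds.*

By Lemma 1, an arc that is not free lies in a tight Steiner arborescence. The path in this arborescence from $r$ to the head of the arc is extendable by Theorem 1.

**Claim 3** *If $\Gamma=\{0\}$, then (i) holds.*

Suppose that $b\in\mathbb R^N$ is nonzero and that $b(C)=0$ for all optimal covers $C$. We may assume that $b_j<0$ for some $j$. Let $f^\pm$ be given by (4) with the weights $a\pm\varepsilon b$. For small $\varepsilon>0$ these weights are positive and $f^\pm(K)=f(K)$. Evaluating both weights on a cover that attains $f(X)$ gives $f^+(X)+f^-(X)\le2f(X)$.

Put $\alpha^\pm_e=f^\pm(D_e)$. By Theorem 1, both inequalities $\alpha^\pm x\ge f(K)$ are valid. Since $\alpha^++\alpha^-\le2\alpha$, a set that is tight for (3) is tight for both. Therefore $\alpha^+-\alpha\in\Gamma$. But $\alpha^+_{e_j}\le a_j+\varepsilon b_j<\alpha_{e_j}$, a contradiction. $\square$

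**Remark 1** Theorem 2 contains [12, Theorem 9]. Take the labeling of $E'$, let $N$ be the set of Steiner nodes with nonempty labels, and let $a=1$. Under Myung's first three hypotheses, $E'=E^L$, the nodes with empty labels have free paths from $r$, and $N$ consists of entry nodes. So (3) is his inequality.

By $\beta$-maximality, if $j\in N$ and $i\in K\setminus L_j$, then $j$ and $\beta(S)-2$ other columns cover $K\setminus\{i\}$. Any column containing $i$ completes them to an optimal cover. Thus a vector orthogonal to all optimal covers is constant on the columns containing $i$, and connectivity gives (i).

For (ii), let $e=(u,v)$ and $i\in D_e$. If $L_u=\emptyset$, reach $u$ by a free path. Otherwise reach $u$ through $e_j$ and a free path from $j$, where $j\in N$ and $i\notin L_j$. Here $j=u$ if $u$ is a Steiner node. If $u$ is a demand node, such a $j$ exists because the rows of $S$ have incomparable supports. Myung's fourth hypothesis serves only to exclude forced arcs [12, Claim 3].

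**Example 1.** Let $t\ge2$, and let $G$ be complete with $K=I=\{0,\dots,t\}$ and $J=N=\{j_0,\dots,j_t\}$. Put $L_i=\{i\}$ for $i\in I$. Give $j_0$ the label $\{1,\dots,t\}$ and the weight $t-1$. For $s\ge1$, give $j_s$ the label $\{0,s\}$ and the weight $1$. Then $f(K)=t$, and the optimal covers $\{j_0,j_s\}$, $s\ge 1$, and $\{j_1,\dots,j_t\}$ span $\mathbb R^N$.

Each arc leaving $r$ is an extendable path. Let $e=(u,v)$ be another arc that is not free. If $0\in D_e$, reach $u$ through $j_0$. Otherwise reach it through a node $j_s$, $s\ge1$, whose label contains $L_u$ but not $L_v$. These paths are extendable. So (3) defines a facet with coefficients $0$, $1$ and $t-1$.

We next show that for some weights the rank condition (i) can be replaced by a connectivity condition. A partition of $K$ into nonempty sets $K_1,K_2$ is a *split* if

$$f(L_j)=f(L_j\cap K_1)+f(L_j\cap K_2)\quad\text{for all }j\in N.$$

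**Lemma 3** *In the setting of Theorem 2, the following statements hold.*

*(a) If (ii) holds, every node of $N$ lies in an optimal cover.*

*(b) Let $b(C)=0$ for all optimal covers $C$, and let $j$ lie in an optimal cover. If $B\subseteq N$ covers $L_j$ and $a(B)=a_j$, then $b(B)=b_j$.*

*(c) If $K_1,K_2$ is a split and $L_h\subseteq K_2$ for some $h\in N$, then (i) fails.*

**Proof.** (a) Let $P$ be an extendable path ending with $e_j$, and put $P'=P-e_j$. The sets $D_e$, $e\in P'$, have union $L(P')$. Hence

$$f(K\setminus L_j)\le\alpha(P')+f(K\setminus L(P))=f(K)-a_j.$$

(b) Let $C$ be an optimal cover containing $j$. The cover $(C\setminus\{j\})\cup B$ has weight at most $f(K)$. So it is optimal and the union is disjoint. Now compare the values of $b$ on the two covers.

(c) Put $c_j=f(L_j\cap K_1)$. For an optimal cover $C$ we have $c(C)\ge f(K_1)$ and $(a-c)(C)\ge f(K_2)$. The left sides add up to $f(K)\le f(K_1)+f(K_2)$, so $c(C)=f(K_1)$. Thus $f(K)c-f(K_1)a$ is orthogonal to all optimal covers, and its entry at $h$ is negative. $\square$

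**Theorem 3** *In the setting of Theorem 2, suppose that*

*(a) the weights are integers;*

*(b) every singleton of $K$ is the label of a node of $N$ of weight one; and*

*(c) if $j\in N$ and $a_j\ge2$, every nonempty subset of $L_j$ is the label of a node of $N$.*

*Then Theorem 2 remains true with (i) replaced by the condition that $K$ has no split.*

**Proof.** The new condition is necessary by Lemma 3(c). Conversely, assume (ii) and that there is no split. Let $b$ be orthogonal to all optimal covers. By Lemma 3(a) and (b), $b_j$ depends only on $L_j$. Write $b_j=g(L_j)$, $g(\emptyset)=0$ and $g_i=g(\{i\})$. If $a_j=1$, Lemma 3(b) gives $g(L_j)=g_i$ for all $i\in L_j$.

Let $a_j\ge2$, $Y\subseteq L_j$ and $i\in L_j\setminus Y$, and write $Y+i$ for $Y\cup\{i\}$. We claim that

$$g(Y+i)-g(Y)=g_i\,\bigl(f(Y+i)-f(Y)\bigr). \tag{6}$$

This is clear for $Y=\emptyset$. Otherwise note that the increment of $f$ is $0$ or $1$. If it is $0$, apply Lemma 3(b) to cover $Y$ by $Y+i$. If it is $1$, apply it to cover $Y+i$ by $Y$ and $\{i\}$. This proves (6).

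Let $\lambda$ be one of the values $g_i$. Put $K_1=\{i:g_i=\lambda\}$ and $K_2=K\setminus K_1$. The label of a node of weight one lies within $K_1$ or within $K_2$. Now let $a_j\ge2$, $i\in L_j\cap K_1$, $h\in L_j\cap K_2$ and $Y\subseteq L_j\setminus\{i,h\}$. Computing $g(Y+i+h)-g(Y)$ from (6) in both orders gives

$$(g_i-g_h)\bigl(f(Y+i+h)-f(Y+i)-f(Y+h)+f(Y)\bigr)=0.$$

So, within $L_j$, the increment of $f$ due to an element of $K_1$ does not depend on which elements of $K_2$ are present. Summing increments yields $f(L_j)-f(L_j\cap K_2)=f(L_j\cap K_1)$.

Since there is no split, $K_2$ is empty. Then (6) and the case of weight one give $b=\lambda a$. Evaluating on an optimal cover gives $\lambda=0$, so (i) holds. $\square$

**Corollary 1** *Let $G$ be complete. Take a labeling in which $|L_i|\le1$ for all $i\in I$ and every nonempty subset of $K$ is a label. Let $f$ be subadditive and positive on nonempty sets.*

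*(a) Inequality (3) defines a facet of $F$ if and only if $\sum_Xf(X)y_X\ge f(K)$ defines a facet of the dominant of the set covering polytope whose columns are all the nonempty subsets of $K$.*

*(b) If $f$ is integral and equals one on singletons, then (3) defines a facet of $F$ if and only if*

$$f(X)+f(K\setminus X)=f(K)\quad\text{for all }X\subseteq K, \tag{7}$$

*and there is no partition of $K$ into nonempty sets $K_1,K_2$ with $f(X)=f(X\cap K_1)+f(X\cap K_2)$ for all $X$.*

**Proof.** The labeling is faithful, since $G$ is complete and $|L_i|\le 1$. Let $N$ contain one node for each nonempty label, with $a_j=f(L_j)$. Its covering function is $f$. Condition (7) says that every node of $N$ lies in an optimal cover. So each of (i) and (ii) implies (7). By Theorems 2 and 3, it remains to show that (7) implies (ii).

Let $e=(u,v)$ be an arc that is not free. If $u=r$, it is an extendable path by (7). Otherwise choose $w$ with $L_w=K\setminus D_e\supseteq L_u$, taking $w=u$ when possible. The path $r,w,u,v$, with $w=u$ listed only once, covers $K$. Its weight is $f(K\setminus D_e)+f(D_e)=f(K)$. $\square$

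**Example 2.** Let $m$ and $d_i$, $i\in K$, be integers with $1\le d_i\le m/2$ and $d(K)\equiv1\pmod m$. The function $f(X)=\lceil d(X)/m\rceil$ satisfies (7). It equals one on every pair, so there is no partition as in Corollary 1(b). It therefore yields a facet whose coefficients take all the values $0,1,\dots,f(K)$.

## 5. Facets with 0-1 Coefficients

We return to (1). The only facets with $k\le0$ are nonnegativity constraints, which are treated in [12, Theorem 1]. Throughout this section $k>0$. We also assume that $E'$ is infeasible, since otherwise (1) is not valid. The arcs outside $E'$ are called *paid*.

We begin with an arbitrary graph, where the entry nodes need not cover $K$. For $C\subseteq V\setminus\{r\}$, let $E_C$ consist of $E'$ and all arcs with head in $C$. Call $C$ a *connector* if $E_C$ is feasible, and let $\tau$ be the minimum size of a connector.

For a minimum connector $C$ and $v\in C$, let $\Delta(C,v)$ be the set of paid arcs $(u,v)$ such that $r$ reaches $u$ in $E_{C\setminus\{v\}}$. The *classes* are the parts of the finest partition of $E\setminus E'$ in which each $\Delta(C,v)$ lies within one part. Let $M$ be the 0-1 matrix with a row for each minimum connector and a column for each class. Row $C$ has its ones in the classes that contain the sets $\Delta(C,v)$, $v\in C$. The proof below shows that these sets are nonempty.

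**Theorem 4** *In any graph $G$, inequality (1) defines a facet of $F$ if and only if*

*(i) $k=\tau$;*

*(ii) the columns of $M$ are linearly independent; and*

*(iii) for each $e\in E'$, the set $E_C\setminus\{e\}$ is feasible for some minimum connector $C$.*

*More precisely, for $k=\tau$ the face has dimension $|E|-1-\dim\ker M-z$, where $z$ is the number of arcs violating (iii).*

**Proof.** The heads of the paid arcs of a Steiner arborescence are distinct and form a connector. Conversely, for a connector $C$, every Steiner arborescence in $E_C$ has at most $|C|$ paid arcs. So $\tau$ is the minimum of the left side of (1), and we may assume that $k=\tau$. The same observations show that the forced arcs are those violating (iii). By Lemma 1, it remains to identify $\Gamma$ with $\ker M$.

Let $C$ be a minimum connector and $v\in C$. Let $W$ be the set of nodes that $r$ reaches in $E_{C\setminus\{v\}}$. By minimality $I\not\subseteq W$, so some arc of $E_C$ leaves $W$. Any such arc is paid and has head $v$. Hence $v\notin W$, and the arcs of $E_C$ leaving $W$ are exactly those of $\Delta(C,v)$.

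It follows that $v$ reaches every node of $I\setminus W$ by a path in $E_C$ that avoids $W$. Choose in $E_C$ a rooted tree $T_1$ with node set $W$, and an arborescence $T_2$ with root $v$ that avoids $W$ and contains $I\setminus W$. For each $e\in\Delta(C,v)$, the set $T_1\cup\{e\}\cup T_2$ is a Steiner arborescence in $E_C$, and so it is tight. Thus every $\gamma\in\Gamma$ is constant on $\Delta(C,v)$, and hence on each class.

Now let $T$ be a tight Steiner arborescence, and let $C$ be the set of heads of its paid arcs. The arc of $T$ entering $v\in C$ belongs to $\Delta(C,v)$, because the path in $T$ to its tail avoids $v$. So, if $\gamma$ vanishes on $E'$ and is constant on classes, $\gamma(T)$ is the product of row $C$ of $M$ with the vector of class values. Every minimum connector arises from some such $T$. Therefore $\Gamma\cong\ker M$. $\square$

The next example shows that the right side of a 0-1 facet can be far larger than $\beta(S)$.

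**Example 3.** Let $m\ge1$, $I=\{1,2\}$ and $u_0=r$. The paid arcs are $(r,w_0)$ and, for $1\le s\le m$, the arcs $(u_{s-1},u_s)$ and $(v_s,w_s)$. The set $E'$ consists of

- $(u_s,v_s)$ and $(w_{s-1},v_s)$ for $1\le s\le m$;
- $(w_s,2)$ for $0\le s\le m$; and
- $(u_m,1)$ and $(w_m,1)$.

A path to $w_m$ has $m+1$ paid arcs. The path to $u_m$ has $m$ paid arcs, and node $2$ then needs one more. So $\tau=m+1$, and the classes are single arcs. The minimum connectors $\{u_1,\dots,u_m,w_s\}$ and $\{u_1,\dots,u_s,w_s,\dots,w_m\}$, $0\le s\le m$, force a vector in $\ker M$ to be constant, and hence zero. They also verify (iii). Thus (1) defines a facet with $k=m+1$, although $\beta(S)=1$.

In a root-complete graph, no rank condition is needed. From now on we use the labeling of $E'$. A *minimum cover* is a smallest set of nodes that covers $K$, with demand nodes allowed, and $\beta$ is its size.

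**Theorem 5** *Let $G$ be root-complete. Then (1) defines a facet of $F$ if and only if*

*(i) $E'=E^L$ and $k=\beta$;*

*(ii) the hypergraph on $K$ formed by the labels is connected; and*

*(iii) for each paid arc $(u,v)$, some minimum cover contains $v$ and, if $L_u\ne\emptyset$, also a node $w\ne v$ that has a free path to $u$.*

**Proof.** Let $N$ be the set of all nodes with nonempty labels, and let $a=1$. These are entry nodes, and (3) becomes

$$\sum_{e\in E\setminus E^L}x_e\ge\beta. \tag{8}$$

The set $E'$, together with the arcs from $r$ to a minimum cover, is feasible. Since $E'\subseteq E^L$, the minimum of the left side of (1) is therefore $\beta$. By (8), an arc of $E^L\setminus E'$ lies in no feasible set attaining this minimum. So (i) is necessary. Assume (i), so that Theorem 2 applies.

We first show that (iii) is equivalent to Theorem 2(ii). Let $P$ be an extendable path ending with the paid arc $(u,v)$. The heads of the paid arcs of $P$ cover $L(P)$. Together with a smallest cover of $K\setminus L(P)$ they form a minimum cover. If $L_u\neq\emptyset$, then $P$ has an earlier paid arc, and we let $w$ be the head of the last such arc. This gives (iii).

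Conversely, assume (iii). If $L_u=\emptyset$, the path $r,u,v$ (or $r,v$ if $u=r$) is extendable. Otherwise follow $(r,w)$, the free path from $w$ to $u$, and $(u,v)$. The free path avoids $r$ because $L_u\ne\emptyset$. It avoids $v$ because $L_v\not\subseteq L_w$ in a minimum cover. The resulting path has weight two, and $\beta-2$ nodes cover the rest of $K$. So it is extendable.

It remains to show that, given (iii), condition (ii) is equivalent to Theorem 2(i). If the hypergraph is disconnected, Theorem 2(i) fails by Lemma 3(c). Suppose that it is connected, and let $b$ be orthogonal to all minimum covers. By (2) and Lemma 3(a) and (b), we have $b_i=b_v$ whenever $i\in L_v$. So $b$ is constant, and hence zero. $\square$

**Remark 2** For a facet as in Theorem 5, the sets $L_i$, $i\in K$, are pairwise equal or disjoint. To see this, let $h\in L_i$, and take a minimum cover containing $h$, which exists by (iii) for the arc $(r,h)$. If $i\notin L_h$, another node of this cover covers $i$, and by (2) it covers $L_h$. This contradicts minimality, so $i\in L_h$ and $L_h=L_i$. We call these sets *blocks*. By (2), every label is a union of blocks.

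We use the following extension of a theorem of Gallai, as proved by Sebő [16]. Suppose that a connected hypergraph on $n$ elements is closed under taking subsets, and that deleting any element lowers its covering number. Then its covering number is at most $(n+1)/2$.

**Corollary 2** *Let $G$ be root-complete.*

*(a) If (1) defines a facet of $F$, then $k\le(|I|+1)/2$.*

*(b) Every valid inequality (1) is dominated by a sum of facet defining inequalities of the form (1) with disjoint supports.*

**Proof.** (a) Regard each block as one element, and close the family of labels under subsets. Each block is the label of a node in some minimum cover, so deleting it lowers the covering number. Now apply the quoted theorem.

(b) Round $k$ up, and enlarge $E'$ as long as (1) stays valid. Then every paid arc lies in a tight set. Only this property was used to derive (i) and (iii) of Theorem 5, so both hold.

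Let $K_1,\dots,K_t$ be the components of the hypergraph of labels, with covering numbers $\beta_1,\dots,\beta_t$. Let $E_s$ be the set of paid arcs whose heads have labels within $K_s$. The sets $E_s$ partition the paid arcs, and $\sum_s\beta_s=k$.

An arc $(u,v)$ lies outside $E_s$ exactly when $L_v\cap K_s\subseteq L_u\cap K_s$. In particular, the arcs from $r$ to $I\setminus K_s$ lie outside $E_s$. Hence the labeling of $E\setminus E_s$ is given by the sets $L_v\cap K_s$. The minimum covers of $K$ are the unions of minimum covers of the components, so condition (iii) is inherited. By Theorem 5, each inequality $\sum_{e\in E_s}x_e\ge\beta_s$ defines a facet. $\square$

**Remark 3** The covering conditions of Theorem 5 cannot be replaced by efficiently testable ones unless P = NP. Take a CNF formula with $n$ variables, all of which occur, and with no empty clause. Introduce a demand node for each variable and each clause. Introduce a Steiner node for each literal, with arcs to its variable and to the clauses containing it, and one more Steiner node with arcs to all clauses. Let these arcs form $E'$, and add paid arcs from $r$ to all nodes.

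The labels are connected and $E'=E^L$. We have $\beta=n$ if the formula is satisfiable, and $\beta=n+1$ otherwise. In the latter case every variable node and every Steiner node lies in a minimum cover. A clause node does so exactly when the other clauses are satisfiable. Thus (1) with $k=n+1$ defines a facet if and only if the formula is minimally unsatisfiable. Deciding this is $D^p$-complete [14].

For complete graphs the classification is explicit. Let $S^*$ be the incidence matrix of the elements of $K$ (rows) and the distinct inclusionwise maximal labels (columns), with repeated rows deleted. Clearly $\beta(S^*)=\beta$.

**Theorem 6** *Let $G$ be complete. Then (1) defines a facet of $F$ if and only if*

*(i) $E'=E^L$ and $k=\beta(S^*)$;*

*(ii) $S^*$ is the $1\times1$ matrix $[1]$ or is $\beta$-maximal; and*

*(iii) every nonempty label is an intersection of maximal labels.*

The case $S^*=[1]$ gives the cut inequalities.

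**Proof.** In a complete graph, $w$ has a free path to $u$ exactly when $L_u\subseteq L_w$.

($\Rightarrow$) Theorem 5 gives (i) and the connectivity of the incidence graph of $S^*$. Consider a minimum cover containing a node $i\in K$, and replace the labels of its other nodes by maximal labels containing them. These $\beta-1$ labels cover $K\setminus L_i$. None of them contains $i$, since otherwise they would cover $K$ by (2).

Let $L_u\neq\emptyset$ and $i\in K\setminus L_u$. Apply this observation to the cover given by Theorem 5(iii) for the arc $(u,i)$. One of the $\beta-1$ maximal labels contains $L_u$ and misses $i$. This proves (iii). In particular, $L_i$ is the intersection of the maximal labels containing $i$, so the rows of $S^*$ correspond to the blocks.

If $L_u$ is itself maximal, it is one of the $\beta-1$ labels. Hence turning the zero in row $L_i$ and column $L_u$ into a one lowers the covering number. Finally, if $\beta=1$ then $S^*=[1]$. If $\beta\ge2$, the observation above supplies a zero in every row. So (ii) holds.

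($\Leftarrow$) Only Theorem 5(iii) needs checking. If $S^*=[1]$, every label is $\emptyset$ or $K$, and the condition holds. Otherwise let $(u,v)$ be paid and let $i\in L_v\setminus L_u$. There is a maximal label $L_w\supseteq L_u$ that misses $i$. This follows from (iii) if $L_u\neq\emptyset$, and from the zero in row $i$ if $L_u=\emptyset$.

By $\beta$-maximality, $L_w$ and $\beta-2$ other maximal labels cover every element whose row differs from that of $i$. By (iii), $L_v$ contains all the remaining elements. We obtain a minimum cover containing $v$ and $w$, as required. $\square$

Taking all two-element subsets of an odd set of at least three demand nodes as the maximal labels shows that Corollary 2(a) is sharp. We end by comparing the classification with the class in [12].

**Corollary 3** *Let $G$ be complete, with $|I|=p\ge3$ fixed and $|J|=q\to\infty$. The number of facets of $F$ of the form (1) with $k>0$ is $(1+o(1))(2^p-1)^q$. The number that satisfy the hypotheses of [12, Theorem 9] is*

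$$O\Bigl(\bigl(\tbinom{p}{\lfloor p/2\rfloor}+1\bigr)^q\Bigr).$$

**Proof.** Such a facet is determined by its labeling. There are $O(2^{(p-1)q})$ labelings with fewer than $p$ blocks. If there are $p$ blocks, then $L_i=\{i\}$ for all $i\in I$, and Theorem 6(iii) excludes the label $I$. This leaves at most $(2^p-1)^q$ labelings.

Conversely, put $L_i=\{i\}$ for $i\in I$, give the Steiner nodes arbitrary proper subsets of $I$ as labels, and let $E'=E^L$. The labeling of $E'$ is $L$, so different choices give different inequalities. For all but an exponentially small fraction of the choices, every set $I\setminus\{i\}$ occurs as a label. These sets form a $\beta$-maximal matrix, and every proper subset of $I$ is an intersection of some of them. So Theorem 6 gives a facet.

Finally, an inequality covered by [12, Theorem 9] is determined by the labels of the Steiner nodes. No column of a $\beta$-maximal matrix is properly contained in another. Hence the distinct nonempty labels of the Steiner nodes form an antichain, and Sperner's theorem gives the stated bound. $\square$
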